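# Online Reinforcement Learning with Density Ratios Alone

Claude

*Autonomous unpublished manuscript*

## Abstract

A density ratio turns data from one policy into data for another, so ratios would seem to be all that an agent needs to compare policies. Guarantees for exploration with a general class of ratios have nonetheless required a class of value functions as well. In this work, we show that the value functions are unnecessary. Suppose a policy class has coverability $C$, and a known class contains the occupancy ratio of each pair of its policies. Then $C^2/\epsilon^3$ episodes suffice to evaluate every policy to accuracy $\epsilon$, up to logarithms and powers of the horizon. The best previous bound for control was $C^2/\epsilon^4$, and it also required the optimal action-values to be realizable. We prove in a counterexample that $C^2/\epsilon^3$ is optimal, both for evaluating the class and for selecting a policy from it. If ratios to mixtures of policies are also available, the optimal rate becomes $C/\epsilon^2$. The derivation is stated in terms of *emphatic weightings* and the *implicit interest* of an incorrect weighting.

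## 1. Introduction

Off-policy learning requires a correction for the difference between the states that were visited and the states that a target policy would visit. One approach is to learn the ratio of these two distributions (Hallak and Mannor, 2017; Liu et al., 2018). The ratio satisfies a Bellman equation that runs backward in time. In a large state space this equation cannot be checked state by state, so it is checked against a class of test functions. Standard guarantees ask that this second class contain the relevant value function, or that it satisfy a closure condition known as completeness (Uehara et al., 2020).

Offline control follows the same pattern. Ratios are paired either with a value function (Zhan et al., 2022; Chen and Jiang, 2022; Liu et al., 2026) or with a completeness condition (Ozdaglar et al., 2023). Recently, van der Laan and Kallus (2026) showed that a realizable ratio is enough to evaluate one policy from a given data set. Their analysis uses a contraction in relative entropy over classes of bounded log-ratios.

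The online setting is harder, because the agent must also discover which policies its data fails to cover. Coverability (Xie et al., 2023) bounds how much there is to discover. By itself, it does not let an agent compete with a policy class (Sekhari et al., 2021; Krishnamurthy et al., 2025).

Amortila et al. (2024a) showed that coverability suffices under two further assumptions: a class $\mathcal W$ contains the occupancy ratio of each pair of policies, and a second class contains the optimal action-values $q^*$. Their algorithm, GLOW, needs on the order of $C^2/\epsilon^4$ episodes. This improves to $C/\epsilon^2$ when $\mathcal W$ also contains ratios to mixtures of policies. Other occupancy-based methods need low-rank dynamics (Huang et al., 2023), completeness (Huang and Jiang, 2024), or a stronger form of coverability together with a policy optimization subroutine (Amortila et al., 2024b). To our knowledge, it has remained open whether ratios alone suffice for online learning, and what rate pairwise ratios allow.

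We answer both questions using the backward Bellman equation, which also defines the emphatic weightings in the off-policy actor-critic of Graves et al. (2023). They observe, in their Section 8.2, that *any* weighting is the emphatic weighting of some implicit interest, possibly a negative one. They use this to explain why semi-gradient updates fail. In these terms, the backward equation tests a candidate weighting: if the candidate is wrong, then its implicit interest differs from the intended interest. The difference is visible to one particular test function, which records where the candidate ratio exceeds the true ratio. This function can be built from the ratio class itself. Moreover, the test is valid even when the data does not cover the target policy, so it can direct exploration.

**Remark on Contributions:**

1. We give an online algorithm that evaluates every policy in a class using only ratios (Theorem 7). Rewards are arbitrary, and the class need not contain an optimal policy. Relative to GLOW, this removes the assumption on $q^*$ and improves $\epsilon^{-4}$ to $\epsilon^{-3}$.
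2. We prove a matching lower bound of order $C^2/\epsilon^3$ (Theorem 10). Pairwise ratios are therefore strictly less informative than ratios to mixtures.
3. We obtain regret bounds, and an offline guarantee that needs only the comparator policy to be covered (Corollaries 8 and 9).

Several tools are borrowed. Comparing two densities on the set where one exceeds the other is classical (Yatracos, 1985; Devroye and Lugosi, 2001), and Xie and Jiang (2021) use pairwise comparisons for value functions. Clipping, the second-moment penalty, and the construction of mixture ratios from pairwise ratios follow Amortila et al. (2024a). Lemma 6 is a version of the potential argument of Xie et al. (2023).

## 2. Problem Formulation

We consider a Markov decision process with countably many states and finitely many actions. The transition probabilities $\mathrm P$, the start distribution $d_0$ and the mean rewards $r$ are unknown, and all rewards lie in $[0,1]$. We write $z=(s,a)$ for a state-action pair. Weightings over pairs are row vectors, functions are column vectors, and $\langle\nu,g\rangle=\sum_z\nu(z)g(z)$. For a policy $\pi$, let $g(s,\pi)=\sum_a\pi(a|s)g(s,a)$.

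A known transition-based discount (White, 2017) lets us treat two settings together.

- In the *discounted* setting, $\gamma<1$ is constant. We set $H=1/(1-\gamma)$ and $\ell(z)=H$.
- In the *fixed-horizon* setting, the state records the step $h\in\{1,\dots,H\}$. The discount is $1$ before step $H$ and $0$ at step $H$. We set $\ell(z)=H-h+1$.

Define $P_\pi(z,z')=\mathrm P(s'|s,a)\gamma(s,a,s')\pi(a'|s')$. In both settings, for every $\pi$,

$$
\ell-P_\pi\ell=\mathbf 1,\qquad 1\le \ell\le H. \tag{1}
$$

We place the interest on the start of the episode, $i_\pi(s,a)=d_0(s)\pi(a|s)/H$. The *emphatic weighting* (Sutton et al., 2016; Graves et al., 2023) is

$$
m_\pi=i_\pi(I-P_\pi)^{-1},\qquad\text{equivalently}\qquad m_\pi=i_\pi+m_\pi P_\pi. \tag{2}
$$

With this interest, $m_\pi$ is the normalized occupancy of $\pi$. It is the distribution of the pair visited at an independent random step, which is geometric in the discounted setting and uniform in the fixed-horizon setting. The objective $J(\pi)=\langle m_\pi,r\rangle\in[0,1]$ is the expected return divided by $H$.

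The agent is given a finite class $\Pi$ of Markov policies and a bound $C$ on its *coverability*:

$$
\sum_z\max_{\pi\in\Pi}m_\pi(z)\le C. \tag{3}
$$

In the fixed-horizon setting, the coverability coefficient of Xie et al. (2023) is a valid choice of $C$.

A function with values in $[0,\infty]$ is a *ratio of $\nu$ to $\nu'$* if it equals $\nu/\nu'$ wherever $\nu+\nu'>0$. Here $x/0=\infty$ for $x>0$. The agent is given a finite class $\mathcal W$ that satisfies one of the following two assumptions, both due to Amortila et al. (2024a). It is not told which member of $\mathcal W$ belongs to which policies.

**Assumption 1 (Pairwise Ratios).** For all $\pi,\pi'\in\Pi$, the class $\mathcal W$ contains a ratio of $m_\pi$ to $m_{\pi'}$.

**Assumption 2 (Mixture Ratios).** For all $t\le T$ and $\pi,\pi_1,\dots,\pi_t\in\Pi$, the class $\mathcal W$ contains a ratio of $m_\pi$ to $\frac1t\sum_{j\le t}m_{\pi_j}$. Here $T$ is the number of rounds of the algorithm.

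Neither assumption involves the rewards or bounds the ratios.

## 3. Testing a Weighting using its Implicit Interest

In this section, we show how to measure the error of a weighting without a value function. We work with exact expectations here and turn to samples in Section 4.

### 3.1 The Implicit Interest Theorem

**Definition 1 (Implicit Interest).** The implicit interest of a summable weighting $\nu\ge0$ under $\pi$ is $\nu(I-P_\pi)$. Its *excess* on a bounded function $g$ is

$$
e_\pi(\nu,g)=\langle\nu(I-P_\pi)-i_\pi,\ g\rangle=\langle\nu,\ g-P_\pi g\rangle-\langle i_\pi,g\rangle .
$$

The second form can be estimated from start states and from single transitions weighted by $\nu$.

**Theorem 2 (Implicit Interest Theorem).** *Let $\Delta=\nu-m_\pi$, and let $\sigma$ be any function with values in $\{-1,1\}$. Then*

$$
\|\Delta\|_1-2H\sum_{z:\ \sigma(z)\Delta(z)<0}|\Delta(z)|\ \le\ e_\pi(\nu,\ell\sigma)\ \le\ 2H\|\Delta\|_1 .
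$$

**Proof.** By (2), $e_\pi(\nu,\ell\sigma)=\langle\Delta,\ell\sigma\rangle-\langle\Delta,P_\pi(\ell\sigma)\rangle$. Both $\ell\sigma$ and $P_\pi(\ell\sigma)$ are bounded by $H$, which gives the upper bound. For the lower bound, we have

$$
\langle\Delta,\ell\sigma\rangle\ge\langle|\Delta|,\ell\rangle-2H\sum_{\sigma\Delta<0}|\Delta|,
\qquad
\langle\Delta,P_\pi(\ell\sigma)\rangle\le\langle|\Delta|,P_\pi\ell\rangle .
$$

Subtract the second inequality from the first and apply (1). ∎

The inequality expresses the familiar $\ell_1$ contraction of a discounted chain. It is useful here because the sign of $\Delta$ can be read from a ratio class.

**Definition 3 (Representing Class).** Let $D\ge0$ be a summable weighting. A finite class $\mathcal F$ of $[0,1]$-valued functions *represents $\Pi$ relative to $D$* if, for each $\pi\in\Pi$, some $f_\pi\in\mathcal F$ equals $\min\{1,m_\pi/D\}$ wherever $m_\pi+D>0$.

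For two functions $w$ and $f$, define the test function

$$
g_{w,f}(z)=\begin{cases}\ \ \ell(z)&\text{if }w(z)>f(z),\\-\ell(z)&\text{otherwise.}\end{cases}
$$

We write $wD$ for the pointwise product of $w$ and $D$.

**Corollary 4.** *If $\mathcal F$ represents $\Pi$ relative to $D$, then for every $\pi\in\Pi$ and every $[0,1]$-valued $w$,*

$$
\|wD-m_\pi\|_1\ \le\ \max_{f\in\mathcal F}e_\pi(wD,g_{w,f})\ \le\ 2H\|wD-m_\pi\|_1 .
$$

**Proof.** Let $\Delta=wD-m_\pi$. By Theorem 2, it suffices to show that $g_{w,f_\pi}\Delta\ge0$ everywhere.

- Where $D>0$, we have $w>f_\pi$ exactly when $wD>m_\pi$, because $w\le1$.
- Where $D=0<m_\pi$, we have $f_\pi=1\ge w$ and $\Delta<0$.
- Where $D=m_\pi=0$, we have $\Delta=0$. ∎

### 3.2 Connection to Minimax Weight Learning

Minimax weight learning (Uehara et al., 2020) also minimizes the excess over a class of test functions. It relies on the test $g=q_\pi$, whose excess is exactly the error in the estimated objective. Ozdaglar et al. (2023) instead use the sign of the *residual* $\nu(I-P_\pi)-i_\pi$. That sign depends on the unknown dynamics separately for each candidate, which is why they need a completeness condition.

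Corollary 4 uses the sign of the *error* $\nu-m_\pi$. This sign depends on the dynamics only through the single function $f_\pi$. The corollary also makes no coverage assumption. If $D$ misses much of $m_\pi$, then every candidate fails the test, and the agent learns that it should run $\pi$.

## 4. Exploration with Certified Weightings

In this section, we first turn the test into an error bound that can be computed from data. We then use this bound to decide which policy to run.

### 4.1 Estimating the Test from Samples

Suppose we have samples $(S^0_k,Z_k,R_k,\gamma_k,S'_k)$ for $k=1,\dots,N$. Conditionally on the earlier samples, $S^0_k\sim d_0$ and $Z_k\sim\mu_k$, where $\mu_k$ is determined by those earlier samples. Conditionally on $Z_k$ as well, $(R_k,\gamma_k,S'_k)$ is a transition from $Z_k$. The start state need not be independent of the rest of its sample.

Fix a real number $n\in(0,N]$. Let $t=N/n$ and $D=\frac1n\sum_k\mu_k$, so that $D$ has total mass $t\ge1$. For a fixed finite class $\mathcal F$ of $[0,1]$-valued functions and a number $L>0$, define

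$$
\begin{aligned}
\hat e_\pi(w,g)&=\frac1n\sum_k\Big[w(Z_k)\big(g(Z_k)-\gamma_kg(S'_k,\pi)\big)-\frac{g(S^0_k,\pi)}{Ht}\Big],\\
\hat V(w)&=\frac1n\sum_kw(Z_k)^2,\qquad b(w)=6H\hat V(w)+\frac{16HL}{n}+\frac1t .
\end{aligned}
$$

The *certificate* of $\pi$ is

$$
U(\pi)=\min_{w\in\mathcal F}\Big[\max_{f\in\mathcal F}\hat e_\pi(w,g_{w,f})+b(w)\Big].
$$

Let $w_\pi$ attain this minimum, and let $\hat J(\pi)=\frac1n\sum_kw_\pi(Z_k)R_k$. For the analysis, we measure how poorly $D$ covers $\pi$ by

$$
u(\pi,D)=\sum_{z:\ m_\pi(z)>0}m_\pi(z)\min\Big\{1,\frac{m_\pi(z)}{D(z)}\Big\}.
$$

**Proposition 5 (Certificates).** *Let $L\ge\log(8|\Pi||\mathcal F|^2/\delta)$, and suppose that $\mathcal F$ almost surely represents $\Pi$ relative to $D$. With probability at least $1-\delta$, every $\pi\in\Pi$ satisfies*

*(i) $\|w_\pi D-m_\pi\|_1\le U(\pi)$ and $|\hat J(\pi)-J(\pi)|\le U(\pi)$;*

*(ii) $U(\pi)\le24H\,u(\pi,D)+56HL/n$.*

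**Proof.** Write $\kappa=L/n$ and $V(w)=\langle D,w^2\rangle$. Let $\mathbb E_k$ denote expectation given the samples before the $k$th.

Consider an adapted sequence with $|X_k|\le1$, and fix $\lambda\in(0,1]$. Since $e^x\le1+x+x^2$ on $[-1,1]$,

$$
\mathbb E_ke^{\pm\lambda X_k}\le\exp\big(\pm\lambda\mathbb E_kX_k+\lambda^2\mathbb E_kX_k^2\big).
$$

Apply Markov's inequality to the two resulting supermartingales. Except with probability $2e^{-L}$,

$$
\Big|\frac1n\sum_k(X_k-\mathbb E_kX_k)\Big|\le\frac\lambda n\sum_k\mathbb E_kX_k^2+\frac\kappa\lambda. \tag{4}
$$

Fix $\pi\in\Pi$ and $w,f\in\mathcal F$, and let $g=g_{w,f}$. We apply (4) with $\lambda=1$ to the three sequences

$$
\frac{w(Z_k)\big(g(Z_k)-\gamma_kg(S'_k,\pi)\big)}{2H},\qquad\frac{g(S^0_k,\pi)}{Ht},\qquad w(Z_k)R_k .
$$

Their absolute values are at most $w(Z_k)$, $1/t$ and $w(Z_k)$, respectively. We also apply (4) with $\lambda=1/2$ to $w(Z_k)^2$. By a union bound, with probability at least $1-\delta$, all choices of $\pi,w,f$ satisfy

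$$
\begin{aligned}
|\hat e_\pi(w,g)-e_\pi(wD,g)|&\le2H(V(w)+\kappa)+1/t+\kappa,\\
\rho(w):=\Big|\frac1n\sum_kw(Z_k)R_k-\langle wD,r\rangle\Big|&\le V(w)+\kappa,\\
|\hat V(w)-V(w)|&\le V(w)/2+2\kappa .
\end{aligned}
$$

The last line gives $V\le2\hat V+4\kappa$ and $\hat V\le\frac32V+2\kappa$. Adding the first two lines and using $H\ge1$, we obtain

$$
|\hat e_\pi(w,g)-e_\pi(wD,g)|+\rho(w)\le3HV(w)+4H\kappa+1/t\le b(w). \tag{5}
$$

For (i), Corollary 4 and (5) give $\|w_\pi D-m_\pi\|_1+\rho(w_\pi)\le U(\pi)$. Both claims follow, because $0\le r\le1$.

For (ii), take the candidate $w=f_\pi$ and write $u=u(\pi,D)$. Considering separately the pairs with $m_\pi\le D$ and those with $m_\pi>D$ shows that

$$
\|f_\pi D-m_\pi\|_1\le u\qquad\text{and}\qquad V(f_\pi)\le u. \tag{6}
$$

By the Cauchy–Schwarz inequality,

$$
u\ge\sum_{z:\ m_\pi(z)>0}\frac{m_\pi(z)^2}{m_\pi(z)+D(z)}\ge\frac1{1+t}\ge\frac1{2t}.
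$$

Therefore $b(f_\pi)\le9Hu+28H\kappa+2u\le11Hu+28H\kappa$. Finally, (5), (6) and the upper bound in Corollary 4 give

$$
U(\pi)\le2Hu+2b(f_\pi)\le24Hu+56H\kappa. \qquad∎
$$

### 4.2 Exploring Until Every Policy is Certified

After running $\pi_1,\dots,\pi_t$ for $n$ episodes each, the data weighting is $D_t=\sum_{j\le t}m_{\pi_j}$. We need classes, fixed in advance, that represent $\Pi$ relative to every possible $D_t$.

Under Assumption 2, we take $\mathcal F_t=\{\min\{1,w/t\}:w\in\mathcal W\}$, so $|\mathcal F_t|\le|\mathcal W|$. Under Assumption 1, we take

$$
\mathcal F_t=\Big\{\min\Big\{1,\frac1{w_1+\dots+w_t}\Big\}:\ w_1,\dots,w_t\in\mathcal W\Big\},\qquad|\mathcal F_t|\le|\mathcal W|^t .
$$

To check the second choice, let $w_j$ be a ratio of $m_{\pi_j}$ to $m_\pi$. Where $m_\pi>0$, the sum of the $w_j$ is $D_t/m_\pi$. Where $m_\pi=0<D_t$, some $w_j$ is infinite, and the function is $0$ as required.

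For $\epsilon,\delta\in(0,1)$, let $T$ be the least positive integer with $T\ge144(HC/\epsilon)\log(T+2)$, and set

$$
L=\log\frac{8T|\Pi|\max_{t\le T}|\mathcal F_t|^2}{\delta},\qquad n=\Big\lceil\frac{112HL}{\epsilon}\Big\rceil. \tag{7}
$$

> **Algorithm 1: Exploration with Certified Weightings**
>
> Choose any $\pi_1\in\Pi$. For $t=1,\dots,T$:
>
> 1. Run $\pi_t$ for $n$ episodes. From each, keep the start state and the transition at an independent random step, drawn as in Section 2.
> 2. Using all $nt$ samples and the class $\mathcal F_t$, compute $U_t(\pi)$ and $\hat J_t(\pi)$ for each $\pi\in\Pi$.
> 3. If $U_t(\pi)\le\epsilon$ for every $\pi$, return $\hat J_t$.
> 4. Otherwise, let $\pi_{t+1}$ be any policy with $U_t(\pi_{t+1})>\epsilon$.

The next lemma limits how often a newly selected policy can be poorly covered.

**Lemma 6.** *Every sequence $\pi_1,\dots,\pi_{T+1}$ in $\Pi$ satisfies $\sum_{t=1}^Tu(\pi_{t+1},D_t)\le3C\log(T+2)$.*

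**Proof.** Fix $z$ with $M=\max_\pi m_\pi(z)>0$. Write $a_t=m_{\pi_t}(z)\le M$, and abbreviate $D_t(z)$ to $D_t$. The contribution of $z$ to the $t$th term is at most

$$
a_{t+1}\min\Big\{1,\frac M{D_t}\Big\}\le\frac{3Ma_{t+1}}{2M+D_t}\le\frac{3Ma_{t+1}}{M+D_{t+1}}\le3M\log\frac{M+D_{t+1}}{M+D_t}.
$$

The sum over $t$ telescopes to at most $3M\log(T+2)$. Now sum over $z$ and use (3). ∎

**Theorem 7 (Online Learning with Ratios Alone).** *With probability at least $1-\delta$, Algorithm 1 returns estimates with $|\hat J(\pi)-J(\pi)|\le\epsilon$ for every $\pi\in\Pi$. In particular, a maximizer of $\hat J$ is within $2\epsilon$ of the best policy in $\Pi$. Under Assumption 1, the number of episodes is*

$$
\tilde O\Big(\frac{H^3C^2\log|\mathcal W|}{\epsilon^3}+\frac{H^2C\log(2|\Pi|/\delta)}{\epsilon^2}\Big).
$$

*Under Assumption 2, it is*

$$
\tilde O\Big(\frac{H^2C\log(2|\Pi||\mathcal W|/\delta)}{\epsilon^2}\Big).
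$$

*Here $\tilde O$ hides constants and powers of $\log(2HC/\epsilon)$.*

**Proof.** For the analysis, continue sampling with an arbitrary policy from $\Pi$ if the algorithm stops early. Apply Proposition 5 at each $t\le T$ with failure probability $\delta/T$, and work on the event that all $T$ conclusions hold. By part (i), any returned estimates are accurate to $\epsilon$.

Suppose that the algorithm does not return. By (7), $56HL/n\le\epsilon/2$. Part (ii) then gives $u(\pi_{t+1},D_t)>\epsilon/(48H)$ for every $t\le T$. Hence

$$
\sum_{t=1}^Tu(\pi_{t+1},D_t)>\frac{T\epsilon}{48H}\ge3C\log(T+2),
$$

which contradicts Lemma 6.

The algorithm uses at most $nT=O(THL/\epsilon)$ episodes, and $T=\tilde O(HC/\epsilon)$. Substituting $\log|\mathcal F_t|\le T\log|\mathcal W|$ or $\log|\mathcal F_t|\le\log|\mathcal W|$ into (7) gives the two bounds. ∎

**Remark:** Under the assumptions of GLOW, we can take $\Pi$ to be the greedy policies of its value class. This class contains an optimal policy, so Theorem 7 improves the dependence on $\epsilon$ in that setting too. We do not compare powers of $H$, because Amortila et al. (2024a) bound the total reward of an episode rather than the reward at each step.

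### 4.3 Summary

Each policy receives a certificate that bounds its error and is small once the policy is covered (Proposition 5). Running an uncertified policy adds coverage, which can happen only a limited number of times (Lemma 6). The rewards play no part in either step, so the exploration is reward-free. Appendix A extends the argument to approximate ratios.

## 5. Regret and Offline Learning as Special Cases

The certificates are confidence intervals, so they can also be used optimistically or pessimistically.

**Corollary 8 (Regret).** *Fix any positive integers $n$ and $T$, and take $L$ from (7). Run Algorithm 1 without stopping, choosing $\pi_{t+1}$ to maximize $\hat J_t+U_t$. Under either assumption, with probability at least $1-\delta$,*

$$
\sum_{t=1}^Tn\Big(\max_{\pi\in\Pi}J(\pi)-J(\pi_t)\Big)\le n+144\,nHC\log(T+2)+112\,HLT .
$$

**Proof.** The first round contributes at most $n$. By Proposition 5(i),

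$$
\max_\pi J(\pi)\le\hat J_t(\pi_{t+1})+U_t(\pi_{t+1})\le J(\pi_{t+1})+2U_t(\pi_{t+1}).
$$

Sum over $t$, and apply Proposition 5(ii) and Lemma 6. ∎

Over $N=nT$ episodes, balancing the last two terms gives regret of order $H(CN)^{2/3}$ under Assumption 1 and $H\sqrt{CN}$ under Assumption 2, up to logarithmic factors.

For the offline setting, suppose that the $N$ samples of Section 4.1 all have $\mu_k=\mu$, for an arbitrary distribution $\mu$. Suppose also that $\mathcal W$ contains a ratio of $m_\pi$ to $\mu$ for each $\pi\in\Pi$. These ratios may be infinite. Set $L=\log(8N|\Pi||\mathcal W|^2/\delta)$. For each $t\in\{1,\dots,N\}$, compute $U_t$ and $\hat J_t$ from all the samples, using $n=N/t$ and $\mathcal F=\{\min\{1,w/t\}:w\in\mathcal W\}$. Let $\hat\pi$ maximize $\max_t(\hat J_t-U_t)$.

**Corollary 9 (Offline Learning).** *With probability at least $1-\delta$, every $\pi\in\Pi$ satisfies*

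$$
J(\pi)-J(\hat\pi)\le272\,H\sqrt{\frac{C_\pi L}{N}},\qquad\text{where}\quad C_\pi=\sum_{z:\ m_\pi(z)>0}\frac{m_\pi(z)^2}{\mu(z)} .
$$

**Proof.** Apply Proposition 5 for each $t$, with $D=t\mu$ and failure probability $\delta/N$. Part (i) gives $J(\hat\pi)\ge J(\pi)-2U_t(\pi)$ for all $t$. Since $u(\pi,t\mu)\le C_\pi/t$, part (ii) gives

$$
U_t(\pi)\le24HC_\pi/t+56HLt/N .
$$

The claim is trivial if $C_\pi L>N$. Otherwise, $C_\pi\ge1$ and $L\ge1$ imply that $x=\sqrt{C_\pi N/L}$ lies in $[1,N]$. Taking $t=\lceil x\rceil\le2x$ gives $U_t(\pi)\le136H\sqrt{C_\pi L/N}$. ∎

## 6. A Counter-example to Faster Rates

In this section, we show that both rates in Theorem 7 have the right dependence on $C$ and $\epsilon$.

For Assumption 2, consider a bandit with $C\ge2$ arms and one policy per arm. Its mixture ratios form a known class of size at most $CT(T+1)$. For sufficiently small $\epsilon$ and constant failure probability, finding an $\epsilon$-optimal arm takes $\Omega(C/\epsilon^2)$ expected pulls in the worst case (Mannor and Tsitsiklis, 2004, Theorem 1).

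Under Assumption 1, the extra factor of $C/\epsilon$ came from the size of $\mathcal F_t$. The next theorem shows that it cannot be avoided. We say that an algorithm *succeeds* if it does either of the following:

- it returns estimates of $J(\pi)$ that are accurate to $\epsilon$ for all $\pi\in\Pi$;
- it returns a policy in $\Pi$, or a mixture of such policies, whose objective is within $\epsilon$ of the best in $\Pi$.

**Theorem 10 (Lower Bound for Pairwise Ratios).** *Let $C\ge2$ and $0<\epsilon\le2^{-15}$. There are classes $\Pi$ and $\mathcal W$, and a family of fixed-horizon problems satisfying (3) and Assumption 1, for which $H$, $\log|\Pi|$ and $\log|\mathcal W|$ are all $O(\log(C/\epsilon))$. Any algorithm that uses at most $2^{-27}C^2/\epsilon^3$ episodes succeeds with probability at most $1/8$ on some problem in the family. The algorithm may explore with arbitrary history-dependent policies.*

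The idea is to make any two policies overlap in very few places, so that each pairwise ratio has a short description. The objective of a policy depends on parities, which stay hidden until an entire path of that policy has been observed. Hiding a policy in this way is related to the combination locks of Sekhari et al. (2021).

**Proof.** Set $p=32\epsilon$, $q=\lfloor C/(4p)\rfloor\ge512$, $K=\lceil3\log_2q\rceil$ and $H=2K$. Write $[q]=\{1,\dots,q\}$.

*The problems.* With probability $1-p$, the episode passes through $H$ idle states and earns no reward. Otherwise it starts at $(1,\xi,y)$. The context $\xi$ is uniform on $[q]$, and the bit $y$ independently equals $1$ with probability $1/4$. Action $a\in[q]$ causes the transition

$$
(h,\xi,y)\ \longrightarrow\ \big(h+1,\ \xi,\ y\oplus c_h(\xi,a)\big).
$$

The bits $c_h(\xi,a)$ for $h\le K$ are unknown and index the family. For $h>K$ they are zero. The reward is $0$ for $h\le K$ and $y$ for $h>K$.

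*The policies.* There are $q^2$ policies. Policy $j$ takes action $a^j_h(\xi)$ at $(h,\xi,y)$, and action $1$ in the idle states. We choose these actions so that two properties hold.

(a) Any two distinct policies agree on fewer than $3H$ of the pairs $(h,\xi)$.

(b) For every $\xi$ and every integer $1\le v\le q/4$, any $4v$ policies together use more than $v$ actions at $(h,\xi)$ for some $h\le K$.

To see that this is possible, draw all the actions independently and uniformly. The number of agreements between two policies is binomial with mean $H$. By a Chernoff bound, (a) fails with probability at most $q^4(e^2/27)^H\le q^42^{-H}\le q^{-2}$. A given set of $4v$ policies uses at most $v$ actions at a given $(h,\xi)$ with probability at most

$$
\binom qv\Big(\frac vq\Big)^{4v}\le\Big(\frac e{64}\Big)^v\le2^{-4v}.
$$

So (b) fails with probability at most $q\sum_{v\ge1}(q^22^{-K})^{4v}\le2q^{-3}$. We fix a choice that satisfies both.

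*The assumptions hold.* In any problem of the family, policy $j$ gives weight zero to $((h,\xi,y),a)$ unless $a=a^j_h(\xi)$. For that action, the two values of $y$ receive weights $\frac{3p}{4Hq}$ and $\frac{p}{4Hq}$, in some order. The left side of (3) is therefore at most $1+\frac32pq\le C$.

Now consider the ratio of policy $j$ to a different policy $j'$. At any $(h,\xi)$ where their actions differ, the ratio is $\infty$ on the action of $j$ and $0$ on the action of $j'$, whatever the unknown bits are. Where their actions agree, its values at $y=0,1$ are $(1,1)$, $(3,\frac13)$ or $(\frac13,3)$. We set it to $1$ everywhere else. Let $\mathcal W$ contain all functions of this form, together with the constant $1$. Then Assumption 1 holds throughout the family, and (a) gives $|\mathcal W|\le1+q^43^{3H}$.

*Planting a best policy.* Define the parity $s_j(\xi)=\bigoplus_{h\le K}c_h(\xi,a^j_h(\xi))$. Then

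$$
J(j)=\frac p8+\frac p{4q}\sum_\xi s_j(\xi).
$$

Let $\mathbb P_0$ be the law of the experiment when the unknown bits are independent and uniform. Let $\mathbb P_j$ be $\mathbb P_0$ conditioned on the event $E_j$ that $s_j(\xi)=1$ for all $\xi$. This event has probability $2^{-q}$.

Fix $j'\ne j$. By (a), these two policies take the same first $K$ actions in at most six contexts. In the remaining contexts, the parities $s_{j'}(\xi)$ are independent fair bits under $\mathbb P_j$. Hoeffding's inequality gives

$$
\mathbb P_j\Big(\sum_\xi s_{j'}(\xi)\ge\tfrac34q\Big)\le\exp\Big(-\frac{2(q/4-3)^2}q\Big)\le e^{-q/32}.
$$

Thus, except with probability $q^2e^{-q/32}$, policy $j$ beats every other policy by more than $p/16=2\epsilon$. Let $\hat j$ be the policy with the largest estimate, or the largest mixture weight, in the output of the algorithm. When this gap holds, success implies $\hat j=j$.

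*The planted policy is hard to find.* Since $q\ge C/(8p)$, we may assume that the algorithm runs for a fixed number $N\le q^2/(64p)$ of episodes. Call $j$ *exposed at $\xi$* if, for every $h\le K$, the algorithm has at some time taken action $a^j_h(\xi)$ at $(h,\xi)$. These actions may come from different episodes. Call $j$ *exposed* if it is exposed at some context.

Let $\tau$ be the transcript, including the algorithm's own randomness. Under $\mathbb P_0$ and given $\tau$, the bits of the untried actions are independent and uniform. If $j$ is not exposed, each parity $s_j(\xi)$ contains such a bit, so $\mathbb P_0(E_j\mid\tau)=2^{-q}=\mathbb P_0(E_j)$. By Bayes' rule, $\mathbb P_j$ and $\mathbb P_0$ agree on transcripts in which $j$ is not exposed. Writing $X$ for the number of exposed policies, we obtain

$$
\frac1{q^2}\sum_j\mathbb P_j(\hat j\ne j)\ge\frac1{q^2}\sum_j\mathbb P_0(j\text{ is not exposed},\ \hat j\ne j)\ge1-\frac{\mathbb E_0X+1}{q^2}. \tag{8}
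$$

Let $n_\xi$ be the number of episodes with context $\xi$. At most $n_\xi$ actions have been tried at each $(h,\xi)$. If $n_\xi\le q/4$, property (b) therefore implies that at most $4n_\xi$ policies are exposed at $\xi$. Each $n_\xi$ is binomial with mean $Np/q\le q/64$, so

$$
\mathbb P_0(n_\xi>q/4)\le(e/16)^{q/4}\le2^{-q/2}.
$$

It follows that $\mathbb E_0X\le4Np+q^32^{-q/2}\le q^2/16+q^32^{-q/2}$.

Combining this with (8), the probability of success, averaged over $j$ and over the bits drawn under $\mathbb P_j$, is at most

$$
\frac1{16}+q2^{-q/2}+q^{-2}+q^2e^{-q/32}\le\frac18
$$

for $q\ge512$. Some problem in the family has a success probability no larger than this average. ∎

## 7. Conclusion

We showed that density ratios alone support sample-efficient exploration under coverability. An incorrect weighting has an incorrect implicit interest, and comparing two members of the ratio class is enough to detect this. The resulting algorithm evaluates a whole policy class at rate $C^2/\epsilon^3$ with pairwise ratios, and at rate $C/\epsilon^2$ with mixture ratios. Both rates are optimal in $C$ and $\epsilon$ up to logarithmic factors.

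Three limitations remain. The algorithm enumerates its classes, so the guarantee is statistical rather than computational. We do not claim that the powers of $H$ are optimal. Finally, Theorem 10 concerns evaluating $\Pi$ or selecting from it, and does not rule out a faster algorithm that returns a policy outside the class.

## Appendix A. Approximate Ratios

Let $\mathcal F$ now consist of $[0,2]$-valued functions. Use the functions $\min\{1,f\}$, for $f\in\mathcal F$, as the candidates $w$, and keep the tests $g_{w,f}$ for $f\in\mathcal F$. Suppose that for each $\pi$ some $f\in\mathcal F$ satisfies

$$
\langle m_\pi+D,\ |f-f^*|\rangle\le\eta,\qquad\text{where }f^*=\min\{2,m_\pi/D\}.
$$

**Proposition 11.** *Under this condition, Proposition 5 holds with $U(\pi)+2H\eta$ on the right sides of (i), and with $u(\pi,D)+2\eta$ in place of $u(\pi,D)$ in (ii).*

**Proof.** The concentration argument is unchanged. For (i), let $\Delta=wD-m_\pi$, and consider a pair at which $g_{w,f}\Delta<0$. There, either $f<w\le f^*$ or $f^*<w\le f$. In both cases $|w-f^*|\le|f-f^*|$.

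If $m_\pi\le2D$, then $|\Delta|=D|w-f^*|$. Otherwise, $|w-f^*|\ge1$ and $|\Delta|\le m_\pi$. Hence $|\Delta|\le(m_\pi+D)|f-f^*|$ at every such pair. Theorem 2 now gives $\|\Delta\|_1\le e_\pi(wD,g_{w,f})+2H\eta$, which replaces the lower bound in Corollary 4.

For (ii), the candidate $w=\min\{1,f\}$ satisfies $\langle D,|w-\min\{1,f^*\}|\rangle\le\eta$. Both bounds in (6) therefore hold for $w$ with $u+2\eta$ in place of $u$, and the rest of the proof is the same. ∎

Suppose this condition holds at every round, and raise the threshold in steps 3 and 4 of Algorithm 1 to $\epsilon+48H\eta$. The proof of Theorem 7 then gives accuracy $\epsilon+50H\eta$ within $nT$ episodes.
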